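# The Price of Exact Zeros in Scalar-on-Image Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In scalar-on-image regression, one wants an estimate that predicts well, approximates the coefficient function, is smooth, and vanishes where the coefficient function vanishes. We determine how far these aims are compatible, for Gaussian images whose unknown covariance is of Sobolev type. We construct a smooth estimator that attains the minimax rates for both prediction and estimation, and that wrongly selects no more area than a thin layer around the boundary of the null region. It needs no restricted eigenvalue, irrepresentability or minimum signal condition. We then prove that this area is critical. If it must be reduced by a large constant factor while estimation stays rate optimal, the best possible prediction rate drops polynomially, to the estimation rate. We also find the minimax prediction rate when exact zeros are required beyond a given distance from the support. Finally, any procedure that is sparsistent for every smooth coefficient function suffers a polynomial loss in prediction at some fixed coefficient function.

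# 1 INTRODUCTION

Scalar-on-image regression is used both to predict an outcome and to learn which parts of an image are irrelevant to it. We study the centered model

$$y_i=\int_\Omega x_i(t)\beta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

on $\Omega=[0,1]^d$, where $d=2$ for planar images. The irrelevant part is the *null region* $Z(\beta)=\{t\in\Omega:\beta(t)=0\}$.

Liao et al. (2025) proposed the Generalized Dantzig Selector (GDS) to obtain sparse and smooth estimates of $\beta$. They evaluate it by prediction error, integrated squared error, and the fractions $R_1$ and $R_2$ of the null and non-null regions that it recovers. Their theory bounds the first two quantities under restricted eigenvalue conditions and leaves support recovery open. This raises a question about all methods: how much of the null region can be reported as exactly zero without losing accuracy?

Accuracy and region selection each have an established theory. Minimax rates for estimation and prediction are given by Hall and Horowitz (2007), Cardot and Johannes (2010), and Cai and Yuan (2012), using estimators that do not produce null regions. Locally sparse estimation goes back to James et al. (2009). Consistency of region selection has been proved, under various conditions on the signal, by Zhou et al. (2013), Lin et al. (2017), Kang et al. (2018) and Zhu et al. (2026). Guo et al. (2023) combine selection with minimax prediction, but they select whole functional predictors. To our knowledge, the best region recovery compatible with optimal prediction has not been determined.

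The closest lower bounds concern finitely many predictors. Yang (2005) and Leeb and Pötscher (2008) showed that consistent selection inflates the worst-case risk. Song and Cheng (2018) quantified the trade-off for $s$-sparse vectors in $\mathbb R^p$ under orthogonal or independent designs: excluding false positives replaces $\log(p/s)$ by $\log p$. For images, we show that the price is a power of $n$.

For illustration, take planar Matérn images of smoothness one and a coefficient function with two bounded derivatives. The minimax squared errors are $n^{-4/5}$ for prediction and $n^{-2/5}$ for estimation. Our results then say the following.

1. One smooth estimator attains both rates. The area it wrongly selects is at most a constant times the area of a layer of width $n^{-1/10}$ around the boundary of $Z(\beta)$ (Theorem 1).
2. If that area must be a small fraction of the layer and estimation stays rate optimal, the best prediction rate is $n^{-2/5}$ (Theorem 2).
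3. Up to logarithms, exact zeros are free only beyond distance $n^{-1/30}$ from the support. Requiring them on the whole null region again gives $n^{-2/5}$ (Theorems 3 and 4).

The reason is that errors of opposite sign cancel when integrated against a continuous image. The data therefore reveal the total weight of $\beta$ in a region long before they reveal where in that region $\beta$ is nonzero. A good predictor has to put this weight somewhere. Our estimator puts it on a set of very small area.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material below.

# 2 METHODOLOGY

## 2.1 Notations

Distances in $\Omega$ use the maximum norm. We write $|E|$ for Lebesgue measure, $\#I$ for cardinality, and $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\Omega)$. For $f\in L_2(\Omega)$ and $a>0$, define

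$$\|f\|_{-a}=\sup\{\langle f,g\rangle:\|g\|_{H^a(\mathbb R^d)}\le1\}.$$

An integer $k\ge1$ will describe the smoothness of $\beta$, and a real $a>d/2$ that of the images. Put

$$D=2k+2a+d,\qquad p_n=n^{-(2k+2a)/D},\qquad e_n(L)=(L/n)^{2k/D},\qquad e_n=e_n(1).$$

Let $h(L)$ be the largest power of $1/2$ not exceeding $(L/n)^{1/D}$, and let $h=h(1)=2^{-J}$. Then $p_n\asymp h^{2k+2a}\asymp h^{-d}/n$ and $e_n\asymp h^{2k}$. We often use $d/D<1/2$.

Fix an integer $m\ge\max(k,a)+1$. Let $\mathcal P$ be the polynomials of degree less than $m$ in each variable. A *cell of level $j$* is a closed dyadic subcube of $\Omega$ of side $2^{-j}$. For such a cell $Q$, put

$$Q^*=\{t\in\Omega:\operatorname{dist}(t,Q)\le 2m\,2^{-j}\}.$$

## 2.2 Basis Representation

Coarse wavelets have large supports, so keeping one can erase much of a null region. We use instead a multiscale representation in which every synthesis function has a very small support.

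For $0\le j\le J$, put

$$\rho_j=2^{-j},\qquad w_j=h\,(h/\rho_j)^{a/(2k+d)},\qquad \Lambda_j=\{1-m,\dots,2^j-1\}^d .$$

Let $B$ be the cardinal B-spline of order $m$ on $[0,m]$, and let $B_{j,\nu}(t)=\prod_i B(2^jt_i-\nu_i)$ for $\nu\in\Lambda_j$. On $\Omega$, the spans of these functions increase with $j$ and contain $\mathcal P$. On each cell of level $j$, those that do not vanish form a basis of $\mathcal P$ (Schumaker, 2007). Assign to $\nu$ the cell $Q_{j,\nu}=2^{-j}(\nu^++[0,1]^d)$, where $\nu_i^+=\max(\nu_i,0)$.

Fix $\varphi\in C_c^\infty((-1/2,1/2)^d)$ with integral one. Divide a cell $Q$ of side $\rho$ into $m^d$ equal cubes with centers $t_l$. For $0<w\le\rho$, the *$w$-bumps* of $Q$ are

$$\varphi_l(t)=(m/w)^d\,\varphi\{m(t-t_l)/w\}.$$

Let $\lambda_{j,\nu}$ be the linear combination of the $w_j$-bumps of $Q_{j,\nu}$ satisfying $\langle\lambda_{j,\nu},B_{j,\mu}\rangle=\mathbf 1\{\mu=\nu\}$. It exists by Lemma 1. Define

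$$T_jf=\sum_\nu\langle f,B_{j,\nu}\rangle\lambda_{j,\nu},\qquad T_{-1}=0,\qquad Sf=\sum_\nu\langle f,\lambda_{J,\nu}\rangle B_{J,\nu}.$$

The analysis and synthesis functions at levels $0\le j\le J$ are

$$\psi_{j,\nu}=B_{j,\nu},\qquad \omega_{j,\nu}=(I-T_{j-1})\lambda_{j,\nu}.$$

We add a level $J+1$, with the same indices, cells, $\rho$ and $w$ as level $J$, and with

$$\psi_{J+1,\nu}=h^d\lambda_{J,\nu},\qquad \omega_{J+1,\nu}=h^{-d}(I-T_J)B_{J,\nu}.$$

Write $\theta_{j,\nu}=\langle\beta,\psi_{j,\nu}\rangle$. Lemma 3 shows that

$$\beta=\sum_{j=0}^{J+1}\sum_{\nu\in\Lambda_j}\theta_{j,\nu}\omega_{j,\nu}+\mathcal R\beta,\qquad \mathcal R=(I-T_J)(I-S),\tag{2}$$

and that $\mathcal R\beta$ is small. The coefficients vanish well inside $Z(\beta)$. Each $\omega_{j,\nu}$ occupies area $O(w_j^d)$, which is smallest at the coarsest levels.

Decompositions by nested projectors are classical (Carnicer et al., 1996). Point masses with vanishing moments appear in the samplets of Harbrecht and Multerer (2022). Our widths $w_j$ are chosen to balance selected area against smoothness.

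## 2.3 Proposal: The Multiscale Moment Selector

Let $Xf=(\langle x_i,f\rangle)_{i\le n}$ and $G=I+X^*X$. Start from the ridge estimate $\bar\beta=G^{-1}X^*y$, and set

$$z_{j,\nu}=\langle\bar\beta,\psi_{j,\nu}\rangle,\qquad s_j^2=\max(\sigma^2,1)\,\big\|\big(\langle\psi_{j,\nu},G^{-1}\psi_{j,\mu}\rangle\big)_{\nu,\mu}\big\|_{\rm op},\tag{3}$$

where $\sigma^2$ is the noise variance. In the spirit of Donoho (1994), $s_j$ bounds the worst-case bias as well as the standard deviation.

A *block* at level $j$ is a set $I_j(Q)=\{\nu\in\Lambda_j:Q_{j,\nu}\subset Q\}$, where $Q$ is a cell of side at least $\rho_j$. A block $I$ is *quiet* if

$$\sum_{\nu\in I}z_{j,\nu}^2\le16\,s_j^2\,\#I.\tag{4}$$

Put $\hat\theta_{j,\nu}=0$ if $\nu$ lies in some quiet block, and $\hat\theta_{j,\nu}=z_{j,\nu}$ otherwise. The *Multiscale Moment Selector* (MMS) is

$$\hat\beta_{\rm MMS}=\sum_{j,\nu}\hat\theta_{j,\nu}\,\omega_{j,\nu}.$$

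This is a form of block thresholding (Hall et al., 1998; Cai, 1999). Using all block sizes at once avoids logarithmic losses.

## 2.4 Computing Algorithm

1. Form $\Sigma=I_n+(\langle x_i,x_l\rangle)_{i,l}$ and $\Psi_j=(\langle x_i,\psi_{j,\nu}\rangle)_{i,\nu}$.
2. Compute $z_j=\Psi_j^\top\Sigma^{-1}y$. The matrix in (3) is the Gram matrix of the $\psi_{j,\nu}$ minus $\Psi_j^\top\Sigma^{-1}\Psi_j$.
3. Sum the $z_{j,\nu}^2$ up the dyadic tree and delete every block satisfying (4).

There are $O(h^{-d})=O(\sqrt n)$ coefficients, and no iterative optimization is needed.

# 3 THEORETICAL ANALYSIS

## 3.1 Preliminaries

Let $\Gamma$ be the covariance operator of $x_i$, and let $\|f\|_\Gamma^2=\langle f,\Gamma f\rangle$.

**(A1)** The errors are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of the images.

**(A2)** The images are i.i.d. centered Gaussian elements of $L_2(\Omega)$. There are constants $c_\Gamma,C_\Gamma>0$ with $c_\Gamma\|f\|_{-a}\le\|f\|_\Gamma\le C_\Gamma\|f\|_{-a}$ for all $f$.

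**(A3)** The coefficient function lies in $\mathcal B=\{\beta\in W^{k,\infty}(\Omega):\|\partial^\alpha\beta\|_\infty\le1\text{ for }|\alpha|\le k\}$.

Condition (A2) holds for Matérn fields of smoothness $a-d/2$, for stationary fields with a comparable spectral density, and for their products with smooth positive functions. The operator $\Gamma$ is unknown to our estimators. The lower bounds hold even if it is known.

Estimators are jointly measurable in the data and $t$, and may be randomized. Unless stated otherwise, constants depend only on $d,k,a,m,\varphi,\sigma,c_\Gamma,C_\Gamma$, and $n$ exceeds such a constant.

**Definition 1** (Risks)**.** The prediction risk, estimation risk and false area are

$$\mathrm{Pred}=\mathbb E\|\hat\beta-\beta\|_\Gamma^2,\qquad \mathrm{Est}=\mathbb E\|\hat\beta-\beta\|_2^2,\qquad \mathrm{FA}=\mathbb E\big|Z(\beta)\cap\{\hat\beta\ne0\}\big|.$$

The expected test error is $\sigma^2+\mathrm{Pred}$. The null region recovery rate satisfies $\mathbb ER_1=1-\mathrm{FA}/|Z(\beta)|$.

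**Definition 2** (Boundary Layer)**.** Let $N(\beta)$ count the cells of level $J$ that meet the boundary $\partial Z(\beta)$, taken relative to $\Omega$. Their total area is $b(\beta)=h^dN(\beta)$. Put $\mathcal B(b)=\{\beta\in\mathcal B:b(\beta)\le b\}$, so that $\mathcal B(1)=\mathcal B$.

**Definition 3** (Faithfulness)**.** Say that $\hat\beta$ *uses* a set $E$ if $|E\cap\{\hat\beta\neq0\}|>0$. Let $Z_r(\beta)$ consist of the points $t$ such that $\beta$ vanishes at every point of $\Omega$ within distance $r$ of $t$. An estimator is *$r$-faithful* if

$$\sup_{\beta\in\mathcal B}\mathbb P_\beta\{\hat\beta\text{ uses }Z_r(\beta)\}\le1/n.$$

Note that $Z_0(\beta)=Z(\beta)$. This is a continuum version of the spatially relaxed family-wise error rate of Chevalier et al. (2021). Related local tests for inverse problems are studied by Proksch et al. (2018).

## 3.2 The Critical False Area

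**Theorem 1.** *Assume **(A1)**–**(A3)**. The MMS satisfies*

$$\mathrm{Pred}\le Cp_n,\qquad \mathrm{Est}\le Ce_n,\qquad \mathbb E\|\hat\beta_{\rm MMS}\|_{H^k(\Omega)}^2\le C,\tag{5}$$

*and*

$$\mathrm{FA}\le C\{b(\beta)+h^d\}.\tag{6}$$

*The rates $p_n$ and $e_n$ are minimax over $\mathcal B(b)$ for every $b\ge0$. Inequality (6) also holds conditionally on arbitrary images, without **(A2)**.*

*Remark* (On region recovery). Suppose $d=2$, $|Z(\beta)|>0$, and $\partial Z(\beta)$ is a finite union of rectifiable curves. Then $b(\beta)=O(h)$, so $\mathbb ER_1=1-O(h)$. For any $\delta>0$, the part of the non-null region that is missed has area at most $|\{0<|\beta|<\delta\}|+\delta^{-2}\|\hat\beta-\beta\|_2^2$. Hence $\mathbb ER_2\to1$ for every fixed $\beta\ne0$.

Now suppose that the false area must be $u$ times smaller than the layer. Define

$$V_n(b,u,\kappa)=\inf\Big\{\sup_{\mathcal B(b)}\mathrm{Pred}\ :\ \sup_{\mathcal B(b)}\mathrm{FA}\le \frac bu,\quad \sup_{\mathcal B(b)}\mathrm{Est}\le Ku^\kappa e_n(\log u)\Big\},$$

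where the infimum is over all estimators. The exponent $\kappa$ measures how much estimation accuracy may be given up.

**Theorem 2.** *Assume **(A1)**–**(A3)**. There is a constant $K_0$ with the following property. For every $K\ge K_0$ and $\kappa\ge0$, there are $u_0$ and $n_0$ such that, for $n\ge n_0$, $h^d\log n\le b\le1$ and $u_0\le u\le n$,*

$$V_n(b,u,\kappa)\asymp\begin{cases}\left(\dfrac{\log u}{n}\right)^{2k/D},&\kappa<1,\\[3mm] n^{-(2k+2a)/D},&\kappa\ge1.\end{cases}\tag{7}$$

*The implied constants may depend on $K$ and $\kappa$, but not on $n$, $b$ or $u$.*

*Remark* (On the phase transition). Take $\kappa=0$ and a fixed large $u$. Among estimators with $\mathrm{Est}=O(e_n)$, false area $Cb$ permits prediction risk $p_n$, while false area $b/u$ forces prediction risk of order $e_n$. Changing a constant in the false area thus costs a factor $n^{2a/D}$ in prediction. To avoid this loss, one must inflate the estimation risk by essentially the same factor $u$.

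## 3.3 The Price of Sparsistency

The remaining results place no condition on the estimation risk or smoothness of the estimator.

**Theorem 3.** *Assume **(A1)**–**(A3)**. Uniformly over $0\le r\le1$,*

$$\inf_{\hat\beta\ r\text{-faithful}}\ \sup_{\mathcal B}\mathrm{Pred}\ \asymp\ n^{-(2k+2a)/D}+\min\left\{\Big(\frac{\log n}{n}\Big)^{2k/D},\ \frac{\log n}{n\,r^{2a+d}}\right\}.\tag{8}$$

Faithfulness is therefore free exactly when $r\gtrsim(h^d\log n)^{1/(2a+d)}$, which is polynomially larger than $h$. The false positives of an optimal predictor can have the *area* of the boundary layer, but they cannot be reliably confined to that layer.

The loss persists if zeros are required only in the limit, separately for each $\beta$.

**Theorem 4.** *Assume **(A1)** and **(A2)**. Suppose that $\mathbb P_\beta\{\hat\beta_n\text{ uses }Z(\beta)\}\to0$ for every fixed $\beta\in\mathcal B$. Then there are a fixed $\beta\in\mathcal B$ and a subsequence of sample sizes along which*

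$$\mathbb P_\beta\Big\{\|\hat\beta_n-\beta\|_\Gamma^2\ge\frac{n^{-2k/D}}{\log n}\Big\}\to1.$$

For infinitely smooth images, the contrast is stronger.

**Theorem 5.** *Assume **(A1)** and **(A3)**. Let the images be i.i.d. centered Gaussian with a nonzero covariance kernel in $C^\infty(\Omega\times\Omega)$, and fix $\varepsilon>0$. For large $n$, the ridge estimate has $\sup_{\mathcal B}\mathrm{Pred}\le Cn^{-1+\varepsilon}$, whereas every $0$-faithful estimator has $\sup_{\mathcal B}\mathrm{Pred}\ge cn^{-\varepsilon}$. Here the constants also depend on $\varepsilon$ and the kernel.*

*Remark* (Comparison with Liao et al. (2025)). The sparsistency question posed there includes recovery of the zeros of the coefficient surface on a grid. It is modeled on the theory for the Lasso, where incoherence excludes false positives without a minimum signal condition (Wainwright, 2009). Theorems 3–5 show that the analogous guarantee for a continuous image is incompatible with nearly optimal prediction, for the GDS or any other method. They do not rule out sparsistency on a fixed grid, or on a subclass with a minimum signal condition.

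# 4 DISCUSSION

Optimal prediction, optimal estimation and smoothness can be achieved together with a false area of the order of one boundary layer. Stronger uniform guarantees on the null region have the prices given by (7) and (8).

Our estimators use $k$, $a$ and $\sigma$, and the images are assumed Gaussian and fully observed. We have not studied adaptation or numerical performance, and we do not claim that the GDS attains the bounds of Theorem 1. The lower bound in Theorem 2 uses null regions made of small holes. If the boundary is known to be a single smooth curve, the critical false area could be smaller.

# SUPPLEMENTARY MATERIAL

# S1 PROOFS

Lemmas 1–5 lead to Theorem 1. Lemma 6 supplies a conservative estimator, and Lemma 7 is the main tool for the lower bounds. Since $a>d/2$, Sobolev embedding and (A2) give

$$c\Big|\int_\Omega f\Big|\le\|f\|_\Gamma\le C\|f\|_1.\tag{S1}$$

The first inequality follows by testing against a smooth, compactly supported function equal to one on $\Omega$. Summing (A2) over an orthonormal basis also gives $\operatorname{tr}\Gamma\le C\int(1+|\xi|^2)^{-a}d\xi\le C$.

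## S1.1 Lemma 1

**Lemma 1.** *Let $Q$ be a cell of side $\rho$, and let $0<w\le\rho$. Let $F$ be a linear functional on $\mathcal P$ with $|F(P)|\le\sup_Q|P|$. There is a unique combination $\sum_lc_l\varphi_l$ of the $w$-bumps of $Q$ with $\langle\sum_lc_l\varphi_l,P\rangle=F(P)$ on $\mathcal P$, and it satisfies $\sum_l|c_l|\le C$.*

*Proof of Lemma 1.* Rescale so that $\rho=1$. Then $\langle\varphi_l,P\rangle=(A_wP)(t_l)$, where $A_wP=\int P(\cdot+ws/m)\varphi(s)\,ds$. The map $A_w-I$ preserves $\mathcal P$ and lowers total degree. Hence $A_w$ is invertible, and its inverse is bounded uniformly over the compact range $0\le w\le1$. Evaluation on the tensor grid $\{t_l\}$ is an isomorphism from $\mathcal P$ to $\mathbb R^{m^d}$. The claim follows by duality. □

## S1.2 Lemma 2

**Lemma 2.** *Let $Q_i$ be cells of side $\rho$, each listed at most $m^d$ times. Suppose that $f_i\in L_2(\Omega)$ vanishes outside $Q_i^*$ and is orthogonal to $\mathcal P$. Then*

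$$\Big\|\sum_if_i\Big\|_\Gamma^2\le C\rho^{2a-d}\sum_i\|f_i\|_1^2.$$

*Proof of Lemma 2.* Let $\tilde Q_i\supset Q_i^*$ be the cube in $\mathbb R^d$ concentric with $Q_i$ and of side $(4m+1)\rho$. On a fixed cube, the $H^a$ distance from $g$ to the polynomials of degree less than $a$ is at most $C|g|_{H^a}$. This is the Bramble–Hilbert lemma, with the Slobodeckij seminorm for noninteger $a$ (Dupont and Scott, 1980). Sobolev embedding and scaling give

$$\inf_{P\in\mathcal P}\|g-P\|_{L_\infty(\tilde Q_i)}\le C\rho^{a-d/2}|g|_{H^a(\tilde Q_i)}.$$

Thus $|\langle f_i,g\rangle|\le C\rho^{a-d/2}\|f_i\|_1|g|_{H^a(\tilde Q_i)}$. The cubes have bounded overlap, so $\sum_i|g|^2_{H^a(\tilde Q_i)}\le C\|g\|^2_{H^a(\mathbb R^d)}$. Apply the Cauchy–Schwarz inequality and (A2). □

## S1.3 Lemma 3

**Lemma 3.** *Identity (2) holds, together with the following statements.*

*(a) On $\Omega$, both $\psi_{j,\nu}$ and $\omega_{j,\nu}$ vanish outside $Q_{j,\nu}^*$. Moreover, $|\{\omega_{j,\nu}\ne0\}|\le Cw_j^d$.*

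*(b) For every vector $v$ and $s\in\{0,k\}$,*

$$\Big\|\sum_\nu v_\nu\psi_{j,\nu}\Big\|_{H^a(\mathbb R^d)}\le C\rho_j^{d/2-a}\|v\|_{\ell_2},\tag{S2}$$

$$\Big\|\sum_\nu v_\nu\omega_{j,\nu}\Big\|_\Gamma\le C\rho_j^{a-d/2}\|v\|_{\ell_2},\qquad \Big\|\sum_\nu v_\nu\omega_{j,\nu}\Big\|_{H^s(\Omega)}\le Cw_j^{-s-d/2}\|v\|_{\ell_2}.\tag{S3}$$

*(c) If $\beta\in\mathcal B$, then $\|\beta-S\beta\|_\infty\le Ch^k$, $\|\mathcal R\beta\|_\Gamma\le Ch^{k+a}$, and $\|\mathcal R\beta\|_{H^s(\Omega)}\le Ch^{k-s}$ for $s\in\{0,k\}$.*

*Proof of Lemma 3.* By biorthogonality, $(I-T_j)f$ is orthogonal to all B-splines of level $j$. It is therefore orthogonal to the coarser B-splines and to $\mathcal P$. Hence $T_{j-1}T_j=T_{j-1}$, and level $j\le J$ contributes $(T_j-T_{j-1})\beta$ to (2). Level $J+1$ contributes $(I-T_J)S\beta$. Summing proves (2).

Lemma 1 gives $\|\lambda_{j,\nu}\|_1\le C$ and $\|\partial^\alpha\lambda_{j,\nu}\|_\infty\le Cw_j^{-d-|\alpha|}$ for $|\alpha|\le m$. For $j\le J$, the function $\omega_{j,\nu}$ combines boundedly many neighboring $\lambda$'s of levels $j$ and $j-1$, with bounded coefficients. At level $J+1$, it combines $h^{-d}B_{J,\nu}$ with boundedly many $\lambda_{J,\mu}$ in the same way. A B-spline of level $j$ has support of side $m\rho_j$, and $w_{j-1}\asymp w_j$. This proves (a) and shows that $\|\partial^\alpha\omega_{j,\nu}\|_\infty\le Cw_j^{-d-|\alpha|}$ for $|\alpha|\le k$.

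Bounded overlap now gives the second inequality in (S3). The first follows from Lemma 2 when $j\ge1$, and from (S1) when $j=0$.

Next, $\|\partial^\alpha\psi_{j,\nu}\|_\infty\le C\rho_j^{-|\alpha|}$ for $|\alpha|\le m-1$. Bounded overlap gives (S2) with $a$ replaced by $0$ or $m-1$. Interpolation gives (S2) itself.

Finally, $S$ is local, is bounded on $L_\infty$, and reproduces $\mathcal P$. Subtracting a Taylor polynomial on each $Q^*$ shows that $f=\beta-S\beta$ satisfies $\|\partial^\alpha f\|_\infty\le Ch^{k-|\alpha|}$ for $|\alpha|\le k$. Since $|\langle f,B_{J,\nu}\rangle|\le Ch^{k+d}$, the same bounds hold for $T_Jf$, and hence for $\mathcal R\beta$.

Write $\mathcal R\beta=\sum_Q(I-T_J)(f\mathbf 1_Q)$, summing over the cells of level $J$. Each term vanishes outside $Q^*$, is orthogonal to $\mathcal P$, and has $L_1$ norm at most $Ch^{k+d}$. Lemma 2 yields $\|\mathcal R\beta\|_\Gamma^2\le Ch^{2k+2a}$. □

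## S1.4 Lemma 4

**Lemma 4.** *Fix $j$ and a nonempty $I\subset\Lambda_j$, and put $\xi=(z_{j,\nu}-\theta_{j,\nu})_{\nu\in I}$. Under **(A1)** and **(A3)**, for all $t\ge\#I$,*

$$\mathbb E(\|\xi\|_{\ell_2}^2\mid X)\le2s_j^2\#I,\qquad \mathbb P(\|\xi\|_{\ell_2}>4s_j\sqrt t\mid X)\le e^{-t}.\tag{S4}$$

*If **(A2)** also holds, then $\mathbb Es_j^2\le C\rho_j^{d-2a}/n$.*

*Proof of Lemma 4.* We have $\bar\beta-\beta=G^{-1}X^*\epsilon-G^{-1}\beta$ and $\|\beta\|_2\le1$. Both $G^{-1}X^*XG^{-1}$ and $G^{-2}$ are at most $G^{-1}$. Given $X$, the vector $\xi$ is therefore Gaussian, with mean of norm at most $s_j$ and covariance of operator norm at most $s_j^2$. This proves the first bound. Gaussian concentration gives $\|\xi\|_{\ell_2}\le s_j(1+\sqrt{\#I}+\sqrt{2t})$ with probability at least $1-e^{-t}$, which proves the second.

We next show that, with probability at least $1-2e^{-n/32}$,

$$n\|f\|_\Gamma^2\le C\langle f,Gf\rangle\qquad\text{for all }f\in L_2(\Omega).\tag{S5}$$

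This step uses only Gaussianity and $\operatorname{tr}\Gamma\le C$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$, and let $n_1=\lfloor n/16\rfloor$. Then $n\gamma_{n_1+1}\le16\operatorname{tr}\Gamma$. Split $f=f_1+f_2$, where $f_1$ is the projection on the first $n_1$ eigenfunctions.

The least singular value of an $n\times n_1$ standard Gaussian matrix is at least $\sqrt n-\sqrt{n_1}-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=\sqrt n/4$ gives $\|Xf_1\|_{\ell_2}\ge\sqrt n\|f_1\|_\Gamma/2$ for all $f_1$.

On the orthogonal complement, Chevet's inequality (Vershynin, 2018, Section 8.7) bounds the expected operator norm of $X$ by $C\{(\operatorname{tr}\Gamma)^{1/2}+(n\gamma_{n_1+1})^{1/2}\}$. By Gaussian concentration, this norm exceeds its mean by more than $(n\gamma_{n_1+1})^{1/2}$ with probability at most $e^{-n/2}$. Outside the two exceptional events,

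$$\sqrt n\|f\|_\Gamma\le2\|Xf\|_{\ell_2}+2\|Xf_2\|_{\ell_2}+\sqrt n\|f_2\|_\Gamma\le2\|Xf\|_{\ell_2}+C\|f\|_2,$$

which proves (S5).

On this event, for $\psi\in H^a(\mathbb R^d)$,

$$\langle\psi,G^{-1}\psi\rangle=\sup_{f\neq0}\frac{\langle\psi,f\rangle^2}{\langle f,Gf\rangle}\le\frac Cn\|\psi\|^2_{H^a(\mathbb R^d)}.$$

Off the event, the left side is at most $\|\psi\|_2^2$. The last claim follows from (S2) and $e^{-n/32}\le C/n$. □

## S1.5 Lemma 5

Write $Z=Z(\beta)$ and $N=N(\beta)$. Call a cell $Q$ *mixed* if $Q^*$ meets $\partial Z$. Let $\mathcal W$ consist of the cells that are maximal subject to $Q^*\subset Z$.

**Lemma 5.** *At each level $j\le J+1$, at most $CN$ indices $\nu$ have $Q_{j,\nu}$ mixed. Every other index with $Q_{j,\nu}^*\cap Z\ne\emptyset$ lies in a block $I_j(Q)$ with $Q\in\mathcal W$. All coefficients $\theta_{j,\nu}$ in such a block vanish. For $L\ge1$,*

$$\sum_{Q\in\mathcal W,\ \operatorname{side}(Q)\ge\rho_j}\#I_j(Q)\,e^{-L\#I_j(Q)}\le C(N+1)e^{-L}.\tag{S6}$$

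*Proof of Lemma 5.* The set $\partial Z$ is covered by $N$ cells of level $J$. At any level $i\le J$, each of these meets boundedly many of the sets $Q^*$. So level $i$ has at most $CN$ mixed cells.

The set $Q^*$ is connected. If it meets $Z$ but not $\partial Z$, it lies in $Z$, and $Q$ lies in a member of $\mathcal W$. The corresponding coefficients vanish by Lemma 3(a), because $Q'\subset Q$ implies $Q'^*\subset Q^*$.

Every member of $\mathcal W$ other than $\Omega$ has a mixed parent. Hence each level $i\le J$ contains at most $C(N+1)$ members. A cell of side $2^s\rho_j$ carries between $2^{sd}$ and $m^d2^{sd}$ indices. The sum in (S6) is therefore at most $C(N+1)\sum_{s\ge0}2^{sd}e^{-L2^{sd}}$, which gives the claim. □

## S1.6 Proof of Theorem 1

*Risks.* Let $\Delta_j=\|\hat\theta_j-\theta_j\|_{\ell_2}$. The deleted indices form a disjoint union of maximal quiet blocks, so $\|\hat\theta_j-z_j\|_{\ell_2}^2\le16s_j^2\#\Lambda_j$. Lemma 4 gives

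$$\mathbb E\Delta_j^2\le C\,\#\Lambda_j\,\mathbb Es_j^2\le C\rho_j^{-2a}/n.$$

By Lemma 3 and Minkowski's inequality,

$$\mathrm{Pred}^{1/2}\le Ch^{k+a}+Cn^{-1/2}\sum_j\rho_j^{-d/2}\le Cp_n^{1/2}.$$

For $s\in\{0,k\}$, the choice of $w_j$ gives

$$w_j^{-s-d/2}\rho_j^{-a}n^{-1/2}\le Ch^{k-s}(h/\rho_j)^{a/2}.$$

Summing over $j$ yields $\mathbb E\|\hat\beta_{\rm MMS}-\beta\|_{H^s(\Omega)}^2\le Ch^{2k-2s}$. This proves (5).

*False area.* Condition on $X$. By (S4), a block $I=I_j(Q)$ with $Q\in\mathcal W$ fails to be quiet with probability at most $e^{-\#I}$. By Lemma 5, the expected number of retained indices at level $j$ with $Q_{j,\nu}^*\cap Z\ne\emptyset$ is at most $C(N+1)$. Lemma 3(a) gives

$$\mathrm{FA}\le C(N+1)\sum_jw_j^d\le C(N+1)h^d.$$

*Minimaxity.* This is the standard hypercube argument. Fix a nonzero $g\in C_c^\infty((0,1)^d)$ orthogonal to $\mathcal P$. Let $g_Q$ be its copy, with the same height, on a cell $Q$ of level $J$. For small $c_0$, the functions

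$$\beta_\zeta=\tfrac12+c_0h^k\sum_Q\zeta_Qg_Q,\qquad\zeta_Q\in\{0,1\},$$

are positive and belong to $\mathcal B(0)$. By Lemma 2, neighboring vertices have Kullback–Leibler divergence at most $Cc_0^2nh^D\le Cc_0^2$.

If $\zeta$ and $\zeta'$ differ in $t$ places, then $f=\sum_Q(\zeta_Q-\zeta'_Q)g_Q$ has $\|f\|_2^2\asymp th^d$ and $\|f\|^2_{H^a(\mathbb R^d)}\le Cth^{d-2a}$. Thus $\|f\|_{-a}^2\ge\|f\|_2^4/\|f\|_{H^a(\mathbb R^d)}^2\ge cth^{d+2a}$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimate of $\zeta$ has worst-case expected Hamming loss at least $ch^{-d}$. Rounding $\hat\beta$ to a nearest $\beta_\zeta$ in each norm gives the lower bounds $cp_n$ and $ce_n$. □

## S1.7 Lemma 6

**Lemma 6.** *For $1\le L\le2\log n$, there is an estimator $\check\beta_L$ such that, for all $\beta\in\mathcal B$,*

$$\mathrm{Pred}+\mathrm{Est}\le Ce_n(L),\qquad \mathrm{FA}\le C\sqrt L\,e^{-L}\{b(\beta)+h^d\},\qquad \mathbb P\{\check\beta_L\text{ uses }Z\}\le Ch^{-d}e^{-L}.$$

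*Proof of Lemma 6.* Let $\ell=h(L)\ge h$. Build only the last level of Section 2.2, with $\ell$ in place of $h$, and denote the resulting objects by $B_\nu,Q_\nu,\theta_\nu,z_\nu,s$. Lemmas 3 and 4 apply, since they hold for any dyadic value of $h$.

For a Lipschitz function $g$, we have $\nabla g=0$ almost everywhere on $\{g=0\}$. By iteration, all derivatives of $\beta$ of order less than $k$ vanish almost everywhere on $Z$. Taylor's formula gives a constant $C_1$ such that

$$|Q_\nu^*\cap Z|>0\quad\Longrightarrow\quad|\theta_\nu|\le C_1\ell^{k+d}.\tag{S7}$$

Retain $\nu$ if every block $I$ containing it satisfies

$$\|z_I\|_{\ell_2}>(C_1\ell^{k+d}+4s\sqrt L)\sqrt{\#I}.$$

Let $\check\beta_L=\ell^{-d}\sum z_\nu B_\nu$, summing over retained indices. The argument with maximal blocks in Section S1.6, together with Lemma 3(c), gives

$$\mathrm{Est}\le C\ell^{2k}+C\ell^{-2d}(\ell^{2k+2d}+L\,\mathbb Es^2)\le C\ell^{2k}.$$

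By (S1), $\mathrm{Pred}\le C\,\mathrm{Est}$.

Call a retained index *false* if $|Q_\nu^*\cap Z|>0$. By (S4), a block $I$ whose coefficients all obey the bound in (S7) passes the test with probability at most $e^{-L\#I}$. Apply this to the block of $Q_\nu$ when $Q_\nu$ is mixed, and otherwise to the block of the member of $\mathcal W$ containing $Q_\nu$. By the counts in Lemma 5, the expected number of false indices is at most $C(N+1)e^{-L}$. Each contributes area at most $C\ell^d\le C\sqrt L\,h^d$. Since $N\le h^{-d}$, Markov's inequality gives the last claim. □

## S1.8 Lemma 7

We first construct holes that are hard to detect. For a cell $Q$, let $sQ$ be the intersection with $\Omega$ of its concentric dilate by the factor $s$.

Let $Q$ have side $\ell\le1/4$. Then $5Q$ contains a cell $Q'$ of side $\ell$ whose interior misses $3Q$. Take a smooth cutoff at scale $\ell$ that equals one on $3Q$ and vanishes outside $5Q$. Subtract the combination of $\ell$-bumps of $Q'$ that has the same integrals over $\Omega$ against $\mathcal P$. Its coefficients are $O(\ell^d)$, by Lemma 1 and equivalence of norms on $\mathcal P$. The resulting function $\chi_Q$ satisfies

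$$\chi_Q=1\text{ on }3Q,\qquad \chi_Q=0\text{ off }5Q,\qquad\chi_Q\perp\mathcal P,\qquad\|\partial^\alpha\chi_Q\|_\infty\le C\ell^{-|\alpha|}\quad(|\alpha|\le k).$$

Lemma 2 gives $\|\chi_Q\|_\Gamma^2\le C\ell^{2a+d}$.

Let $\mathcal C$ be a family of cells of side $\ell$, and let $M$ be an integer with $1\le M\le\#\mathcal C$. A *configuration* is a set $U\subset\mathcal C$ of at most $M$ cells, called holes, whose dilates $5Q$ are pairwise disjoint. Given $\beta_0\in L_2(\Omega)$ and $\tau>0$, put

$$\beta_U=\beta_0-\tau\sum_{Q\in U}\chi_Q,\qquad v=\tau^2\ell^{2a+d}.$$

Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to a uniformly chosen configuration $U$ and data generated from $\beta_U$. The next lemma says that a procedure which avoids the holes must avoid almost all cells.

**Lemma 7.** *Let $q\ge2$ and $q^2v\le c$, for a sufficiently small constant $c$. For any statistics $W_Q\in[0,1]$,*

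$$\frac1{\#\mathcal C}\sum_{Q\in\mathcal C}\bar{\mathbb E}W_Q\le e^{Cqnv}\Big(\frac CM\,\bar{\mathbb E}\sum_{Q\in U}W_Q\Big)^{1-1/q}.\tag{S8}$$

*In particular, if $M=\#\mathcal C$ and $E=\bigcup_{Q\in\mathcal C}Q$, every estimator satisfies*

$$\bar{\mathbb P}\{\hat\beta\text{ uses }E\}\le M^{1/q}e^{Cqnv}\big(C\,\bar{\mathbb P}\{\hat\beta\text{ uses a hole}\}\big)^{1-1/q}.\tag{S9}$$

*Proof of Lemma 7.* Given $U$ and $Q\in\mathcal C$, form a configuration $U'\ni Q$ as follows. Delete all holes whose fivefold dilates meet $5Q$. If there are none and $\#U=M$, delete one hole uniformly at random. Then insert $Q$. Let $\pi_Q(U,U')$ be the transition probability.

Fix $U'\ni Q$. A predecessor $U$ arises in one of two ways. It may be $U'\setminus\{Q\}$ together with a possibly empty set of cells near $Q$, which allows at most $C$ choices. Or it may be $U'\setminus\{Q\}$ together with one other cell, and then the transition has probability $1/M$. Hence

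$$\sum_U\pi_Q(U,U')\le C+\#\mathcal C/M\le C'\,\#\mathcal C/M.\tag{S10}$$

The configurations $U$ and $U'$ differ in boundedly many holes, so $\|\beta_U-\beta_{U'}\|_\Gamma^2\le Cv$. Integrating first over the errors and then over the images gives

$$\mathbb E_{U'}\Big(\frac{d\mathbb P_U}{d\mathbb P_{U'}}\Big)^q=\Big(1-\frac{q(q-1)\|\beta_U-\beta_{U'}\|_\Gamma^2}{\sigma^2}\Big)^{-n/2}\le e^{Cq^2nv}.$$

By Hölder's inequality and $0\le W_Q\le1$,

$$\mathbb E_UW_Q\le e^{Cqnv}(\mathbb E_{U'}W_Q)^{1-1/q}.$$

Average over $Q$, $U$ and the transition. Jensen's inequality and (S10) give (S8).

For (S9), take $W_Q=|Q\cap\{\hat\beta\ne0\}|/|E\cap\{\hat\beta\ne0\}|$, with $0/0=0$. The sum of $W_Q$ over $\mathcal C$ is the indicator that $\hat\beta$ uses $E$. The sum over $U$ is at most the indicator that $\hat\beta$ uses a hole. □

## S1.9 Proof of Theorem 2

*Lower bound for $\kappa<1$.* Put $\varepsilon=(1-\kappa)/4$ and $q=1/\varepsilon$. Apply Lemma 7 with

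$$\ell=h(\log u),\qquad\tau=c_0\ell^k,\qquad\beta_0\equiv\tau,\qquad M=\lfloor b(7\ell)^{-d}\rfloor,$$

and with $\mathcal C$ the family of all cells of side $\ell$. For large $n$, we have $(7\ell)^d\le Ch^d\sqrt{\log n}\le b$. Thus $M\ge1$ and $M\asymp b\ell^{-d}$.

For small $c_0$, each $\beta_U$ lies in $\mathcal B$. Its null region contains the holes and is contained in their fivefold dilates. Since $h\le\ell$, it follows that $b(\beta_U)\le M(7\ell)^d\le b$. Also, $\int\beta_U=\tau$.

We have $nv\le c_0^2\log u$, so $q^2v\to0$ uniformly in $u\le n$. Choose $c_0$ small enough that $e^{Cqnv}\le u^\varepsilon$.

Let $\hat\beta$ satisfy the two constraints defining $V_n$, and take $W_Q=\ell^{-d}|Q\cap\{\hat\beta\ne0\}|$. The false area constraint gives $\bar{\mathbb E}\sum_{Q\in U}W_Q\le\ell^{-d}b/u$. By (S8),

$$\bar{\mathbb E}|\{\hat\beta\ne0\}|\le Cu^{2\varepsilon-1}.$$

The estimation constraint gives $\bar{\mathbb E}\|\hat\beta\|_2^2\le C_{K,\kappa}u^\kappa\tau^2$. By the Cauchy–Schwarz inequality,

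$$\bar{\mathbb E}\Big|\int\hat\beta\Big|\le C_{K,\kappa}\,\tau\,u^{(\kappa+2\varepsilon-1)/2}=C_{K,\kappa}\,\tau\,u^{-\varepsilon}\le\tau/2$$

once $u\ge u_0$. Therefore $\bar{\mathbb E}|\int(\hat\beta-\beta_U)|\ge\tau/2$. By (S1), the maximal prediction risk is at least $c\tau^2\asymp e_n(\log u)$.

*Upper bound for $\kappa<1$.* Use $\check\beta=\check\beta_L$ with $L=2\log u$. By Lemma 6, its false area is at most $b/(3u)$ for $u\ge u_0$, and both of its risks are at most $Ce_n(\log u)$.

*The case $\kappa\ge1$.* The lower bound is part of Theorem 1. For the upper bound, put $g=\hat\beta_{\rm MMS}-\check\beta$ and $\pi=c_1/u$. Partition $\Omega$ into cubes $F$ of volume at most $1/(un)$. Draw independent Bernoulli$(\pi)$ variables $\eta_F$, and set

$$\beta^\circ=\check\beta+\pi^{-1}\sum_F\eta_F\,g\mathbf 1_F.$$

By (6), for a small constant $c_1$,

$$\mathrm{FA}(\beta^\circ)\le\mathrm{FA}(\check\beta)+\pi\{\mathrm{FA}(\hat\beta_{\rm MMS})+\mathrm{FA}(\check\beta)\}\le b/u.$$

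Given the data, $\beta^\circ$ has mean $\hat\beta_{\rm MMS}$. Also $\mathbb E\|g\|_2^2\le Ce_n(\log u)$. Computing variances gives

$$\mathrm{Est}(\beta^\circ)\le Ce_n+\pi^{-1}\mathbb E\|g\|_2^2\le Cu\,e_n(\log u).$$

Similarly, (S1) and the Cauchy–Schwarz inequality give

$$\mathrm{Pred}(\beta^\circ)\le Cp_n+C\pi^{-1}\mathbb E\sum_F\|g\mathbf 1_F\|_1^2\le Cp_n+C/n\le Cp_n.\qquad\square$$

## S1.10 Proof of Theorem 3

*Lower bound.* Theorem 1 supplies the term $p_n$, which dominates (8) when $r>1/8$. For $r\le1/8$, let $\ell$ be the smallest power of $1/2$ that is at least $\max\{r,(\log n/n)^{1/D}\}$. Put

$$\tau^2=\frac{c_0^2\log n}{n\,\ell^{2a+d}}\le c_0^2\ell^{2k}.$$

Then $\tau^2$ has the order of the minimum in (8). Use Lemma 7 with $\beta_0\equiv\tau$, all cells of side $\ell$, $M=\ell^{-d}\le\sqrt n$, and $q=2$. For small $c_0$, each $\beta_U$ lies in $\mathcal B$. Each hole lies in $Z_r(\beta_U)$, because $r\le\ell$. For an $r$-faithful estimator, (S9) gives

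$$\bar{\mathbb P}\{\hat\beta\text{ uses }\Omega\}\le Cn^{1/4+Cc_0^2-1/2}\le1/2$$

when $c_0$ is small and $n$ is large. Thus $\hat\beta=0$ almost everywhere with probability at least $1/2$. Since $\int\beta_U=\tau$, (S1) gives the lower bound $c\tau^2$.

*Upper bound.* By Lemma 6, $\check\beta_{2\log n}$ is $0$-faithful and has $\mathrm{Pred}\le Ce_n(\log n)$. This settles the case $r\le(4m+1)(\log n/n)^{1/D}$.

For larger $r$, let $j_0\le J$ be the least integer with $(4m+1)\rho_{j_0}\le r$, so that $\rho_{j_0}\asymp r$. Identity (2) remains true if the sum starts at $j_0$ and $\omega_{j_0,\nu}$ is replaced by $\lambda_{j_0,\nu}$. For each $j\ge j_0$ and each cell $Q$ of level $j_0$, retain the whole block $I=I_j(Q)$ if

$$\sum_{\nu\in I}z_{j,\nu}^2>16s_j^2(\#I+2\log n),$$

and delete it otherwise.

The contribution of this block vanishes outside $Q^*$, whose diameter is at most $r$. If $Q^*$ meets $Z_r(\beta)$, then $Q^*\subset Z$. By (S4), the block is then retained with probability at most $n^{-2}$. There are at most $(J+2)h^{-d}\le n$ blocks, so the estimator is $r$-faithful.

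By Lemma 4, its coefficient errors satisfy

$$\mathbb E\Delta_j^2\le Cn^{-1}\rho_j^{d-2a}(\rho_j^{-d}+r^{-d}\log n).$$

At level $j_0$, (S1) bounds the $\Gamma$-norm of the error by $Cr^{-d/2}\Delta_{j_0}$. At the other levels, use (S3). This gives

$$\mathrm{Pred}\le Cp_n+\frac{C\log n}{n\,r^{2a+d}}+\frac{CJ^2\log n}{n\,r^d}.$$

If $r^{-2a}\ge J^2$, the second term absorbs the third. Otherwise $r^{-d}\le J^2$, and the third term is at most $C(\log n)^5/n\le Cp_n$. □

## S1.11 Proof of Theorem 4

Choose cells $\Omega_1,\Omega_2,\dots$ whose triples are pairwise disjoint and lie in the interior of $\Omega$. Let $\zeta_i$ be smooth, equal to one on $2\Omega_i$, and supported in the interior of $3\Omega_i$. Let $g_i$ be smooth and supported in $\Omega_i$, with integral one.

For an increasing sequence $n_i$, put $\tau_i=c_0\ell_i^k$, where $\ell_i$ is $h(1/\log n_i)$ computed at sample size $n_i$. Take $n_i$ large enough that $\ell_i$ is at most a quarter of the side of $\Omega_i$ and $2\tau_i\zeta_i\in\mathcal B$.

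Let $\mathcal C_i$ be the cells of side $\ell_i$ in $\Omega_i$. Draw independent uniform configurations $U_i$, with $M_i=\#\mathcal C_i$, and set

$$\beta=\sum_i\tau_i\Big(\zeta_i-\sum_{Q\in U_i}\chi_Q\Big).$$

The summands have disjoint supports. For small $c_0$, every partial sum lies in $\mathcal B$, and so does the uniform limit $\beta$. Every hole lies in $Z(\beta)$.

Each $\chi_Q$ has integral zero, so

$$\Big|\sum_{Q\in U_i}\langle\chi_Q,g_i\rangle\Big|\le C\ell_i\|\nabla g_i\|_\infty\le\tfrac12$$

for large $n_i$. Hence $\langle\beta,g_i\rangle\ge\tau_i/2$. If $\hat\beta_{n_i}$ does not use $\Omega_i$, then (A2) gives

$$\|\hat\beta_{n_i}-\beta\|_\Gamma^2\ge\frac{c\,\tau_i^2}{\|g_i\|^2_{H^a(\mathbb R^d)}}\ge\frac{n_i^{-2k/D}}{\log n_i}.\tag{S11}$$

The last inequality holds for large $n_i$ because $2k/D<1$. Fix the sequence $n_i$ to meet all these requirements.

Let $\delta_i$ be the average, over this random $\beta$, of $\mathbb P_\beta\{\hat\beta_{n_i}\text{ uses }Z(\beta)\}$. By the hypothesis and dominated convergence, $\delta_i\to0$.

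Condition on all configurations except $U_i$, and apply (S9) with $q=\log n_i$. Here $qn_iv\le1$ and $q^2v\to0$. Also $M_i\le n_i$ for large $i$, so $M_i^{1/q}\le e$. Averaging and using Jensen's inequality, the average of $\mathbb P_\beta\{\hat\beta_{n_i}\text{ uses }\Omega_i\}$ is at most

$$C(C\delta_i)^{1-1/\log n_i}\to0.$$

These probabilities therefore tend to zero along a subsequence, for almost every $\beta$. Any such $\beta$ proves the theorem, by (S11). □

## S1.12 Proof of Theorem 5

On the event (S5), we have $G\succeq c(I+n\Gamma)$. The expression for $\bar\beta-\beta$ in the proof of Lemma 4 gives

$$\mathrm{Pred}(\bar\beta)\le(\sigma^2+1)\,\mathbb E\operatorname{tr}(\Gamma G^{-1})\le C\sum_l\frac{\gamma_l}{1+n\gamma_l}+Ce^{-n/32}.$$

The eigenvalues of a $C^\infty$ kernel decay faster than every power of $l$. This proves the first claim.

For the second, let $\mathcal K$ be the kernel. Choose an interior point $t_0$ with $\mathcal K(t_0,t_0)>0$, and fix an integer $s\ge1$. Lemma 1, with $m=s$, gives smooth functions $g_+$ and $g_-$, supported in $(0,1)^d$ and $(-1,0)^d$ respectively, such that $\int g_\pm P=P(0)$ for all polynomials of degree less than $s$. Put

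$$\ell=n^{-1/\{2(k+d+s)\}},\qquad\beta_\pm(t)=c_0\ell^kg_\pm\{(t-t_0)/\ell\}.$$

For small $c_0$ and large $n$, these functions lie in $\mathcal B$ and have disjoint supports.

Expand $\mathcal K$ around $(t_0,t_0)$. A monomial of total degree less than $2s$ has degree less than $s$ in one of its two arguments, so $g_+-g_-$ annihilates it. Hence

$$\|\beta_+-\beta_-\|_\Gamma^2\le Cc_0^2\ell^{2(k+d+s)}=Cc_0^2/n,\qquad\|\beta_+\|_\Gamma^2\ge cc_0^2\ell^{2(k+d)}.$$

By Pinsker's inequality, the two sampling distributions are within $1/4$ in total variation when $c_0$ is small.

Under $\beta_+$, a $0$-faithful estimator therefore uses neither $Z(\beta_+)$ nor $Z(\beta_-)$ with probability at least $3/4-2/n$. These two sets cover $\Omega$, so on this event the estimator vanishes almost everywhere. Its prediction risk is thus at least $cn^{-(k+d)/(k+d+s)}$. Taking $s$ large completes the proof. □

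# REFERENCES

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. *J. Multivariate Anal.* 101.

Carnicer, J. M., Dahmen, W. and Peña, J. M. (1996). Local decomposition of refinable spaces and wavelets. *Appl. Comput. Harmon. Anal.* 3.

Chevalier, J.-A., Nguyen, T.-B., Thirion, B. and Salmon, J. (2021). Spatially relaxed inference on high-dimensional linear models. arXiv:2106.02590.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

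Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

Guo, X., Li, Y. and Hsing, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear model. arXiv:2310.14419.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* 26.

Harbrecht, H. and Multerer, M. (2022). Samplets: construction and scattered data compression. *J. Comput. Phys.* 471.

James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* 37.

Kang, J., Reich, B. J. and Staicu, A.-M. (2018). Scalar-on-image regression via the soft-thresholded Gaussian process. *Biometrika* 105.

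Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Liao, S., Sun, X., Hao, N. and Zhang, H. H. (2025). Interpretable scalar-on-image linear regression models via the generalized Dantzig selector. arXiv preprint.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist.* 26. See also arXiv:1510.08547.

Proksch, K., Werner, F. and Munk, A. (2018). Multiscale scanning in inverse problems. *Ann. Statist.* 46.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*. Cambridge University Press.

Song, Q. and Cheng, G. (2018). Optimal false discovery control of minimax estimator. arXiv:1812.10013.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

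Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* 23.

Zhu, X., Li, Y., Ma, S. and Wu, M. (2026). Sparse Bayesian deep functional learning with structured region selection. arXiv:2602.20651.
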